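Claude

*Autonomous unpublished manuscript*

*Research Article*

# Critical Number of Accurate Projections for Multiagent Saddle-Point Problems with Unannounced Projection Errors

This paper asks how rarely the projection steps of a multiagent saddle-point method may be accurate. In each of $T$ rounds, $N$ agents obtain one approximate Euclidean projection each. All answers are feasible. In at least $K$ rounds all $N$ answers are accurate, but an adversary selects these rounds and does not reveal them. Only projection rounds are counted: communication is free, and the Lipschitz convex-concave objective is known on balls containing the constraint sets. For fixed $N$, we show that the critical exponent of $K$ is $1/(2N)$. If $K\le T^{1/(2N)}/3$, every randomized method has error $\Omega((\log 2K)^{-(6N-3)})$ on some bilinear problem of dimension $O(NK)$, even when the accurate answers are exact. If $K\ge T^\kappa$ with $\kappa>1/(2N)$, and the accurate answers have error at most $1/K$, a deterministic method converges at a dimension-free polynomial rate.

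## 1. Introduction

Projections are often computed by an inner solver that is stopped early. Yuan and Yang [1] study this situation for saddle-point problems over a network. In round $k$ of their version of dual averaging [2], each agent receives a feasible point within distance $\xi_k$ of the projection it requested. Their error bound contains the average of the $\xi_k$, so it decays polynomially when the errors do. It gives no convergence when most rounds are inaccurate.

Their model has three features that suggest room for improvement: even a bad answer is feasible, the update does not use the value of $\xi_k$, and all agents share one error level in each round. We keep these features and ask how many rounds must be accurate before any method can converge at a polynomial rate.

*Literature Review.* Bounds for inexact proximal steps, such as those of [3], accumulate the errors of all iterations. In [4, 5] the method chooses the accuracy of each oracle call, and [5] proves lower bounds on the resulting cost. The work [6] reduces the number of projections by evaluating the objective on a ball around the constraint set, and [7] proves lower bounds for weak proximal oracles. In these works each call comes with a guarantee. Unannounced errors are classical in discrete search [8, 9], from which we borrow the idea of backtracking.

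The closest lower bound is that of Zhang and Sandholm [10]. They use the game in which the larger number wins to show that the double oracle algorithm can take exponentially many iterations. Our construction starts from the same game, embedded in Euclidean space by the standard dyadic factorization of the triangular sign matrix (cf. [11]). Our method also uses alternating projections [12] and averaged linear minorants [2, 13].

The paper makes two contributions. The first is a lower bound: with at most $T^{1/(2N)}/3$ accurate rounds, the worst-case error of every method is at least an inverse power of $\log 2K$. The second is a method that matches the exponent $1/(2N)$ when the objective is known on enclosing balls. If the objective may be used only at feasible points, we attain the exponent $1/(N+1)$, which matches for $N=1$.

Unlike [10], our lower bound covers all randomized methods and arbitrary projection queries. Unlike [1, 3], our upper bounds allow all but a vanishing fraction of the answers to be arbitrary feasible points. We know of no earlier bounds in this regime.

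Section 2 describes the model, Section 3 gives the method and the results, and Section 4 concludes. The proofs are in the appendices.

*Notation and Terminology.* Norms are Euclidean, $\mathbb B$ is a closed unit ball of the appropriate dimension, and $\Pi_C$ is the projection onto a closed convex set $C$. Recall that $\Pi_C$ is nonexpansive, and that a point $x\in C$ equals $\Pi_C(y)$ if and only if it maximizes $\langle y-x,\cdot\rangle$ over $C$. For a compact set $S$, put $h_S(r)=\max_{x\in S}\langle r,x\rangle$. The prefixes of a word $\sigma$ are written $\sigma_{\le j}$ and $\sigma_{<j}$, and words of equal length are ordered lexicographically.

## 2. Problem Setup

*2.1. Communication Network Model.* The $N$ agents may exchange arbitrary information between projection rounds. The lower bound therefore holds on every network. On the time-varying networks of [1], the exchanges needed for the upper bounds can be carried out by relaying messages.

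*2.2. Multiagent Saddle-Point Problem.* The agents solve
$$\min_{w\in\mathcal W}\max_{z\in\mathcal Z}\mathsf L(w,z),\qquad \mathsf L=\sum_{i=1}^N\mathsf L^i, \tag{1}$$
where $\mathcal W,\mathcal Z\subseteq\mathbb B$ are closed and convex. Put $\mathcal X=\mathcal W\times\mathcal Z$, and let $\mathsf L^*$ be the value of (1). Following [1], the error of an output $(\hat w,\hat z)$ is $|\mathsf L(\hat w,\hat z)-\mathsf L^*|$. We also use
$$\operatorname{gap}(w,z)=\max_{\mathcal Z}\mathsf L(w,\cdot)-\min_{\mathcal W}\mathsf L(\cdot,z).$$

## 3. Main Results

*3.1. The Method and Assumptions.*

**Assumption 1** (known objective). The function $\mathsf L$ is convex-concave on $\mathbb B\times\mathbb B$. At every point it has a subgradient in $w$ and a supergradient in $z$, each of norm at most 1. The agents know $\mathsf L$ and one point $(w_0,z_0)\in\mathcal X$.

**Assumption 2** (unannounced errors). The agents access $\mathcal X$ through a routine. In each of $T$ rounds, agent $i$ submits a pair $y^i$ and receives a point $x^i\in\mathcal X$, which may depend on all current and past queries. A round is *accurate* if
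$$\|x^i-\Pi_{\mathcal X}(y^i)\|\le\xi\qquad(i=1,\dots,N). \tag{2}$$
Every run contains at least $K\ge1$ accurate rounds. The agents know $T$, $K$ and $\xi$, but are not told which rounds are accurate.

Up to a scaling of the norm, (2) is the approximate projection of [1] with Euclidean proximal functions. Let $\mathcal E_N(T,K,\xi)$ be the infimum, over randomized methods, of the worst-case expected error under Assumptions 1 and 2, with no restriction on the dimension.

The method has a parameter $\varepsilon\in(0,1]$. Put $m=2N-1$ and $k=\lceil T^{1/(2N)}\rceil$. A *known point* is $w_0$, $z_0$, or a component of an answer.

*Tests.* A test of $(w,z)$ at level $c$ uses the convex sets
$$\{z'\in\mathbb B:\mathsf L(w,z')\ge c+2\varepsilon\},\qquad \{w'\in\mathbb B:\mathsf L(w',z)\le c-2\varepsilon\}. \tag{3}$$
In each round, and for each nonempty set in (3), agent 1 finds the known point nearest to that set and submits its projection onto that set. The test stops when a known point is within $\varepsilon$ of one of the sets. It thus returns either $z'$ with $\mathsf L(w,z')\ge c+\varepsilon$ or $w'$ with $\mathsf L(w',z)\le c-\varepsilon$.

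*Stacks.* A $\mathcal W$-stack holds entries $(\ell,z,c)$. Here $z$ is a convex combination of known points, $\ell\le\mathsf L(\cdot,z)$ is affine with $\|\nabla\ell\|\le1$, and $c$ is a number. Put
$$F(w)=\ell(w)+\tfrac\varepsilon2\|w\|^2 .$$
The *query* of the entry is $-\nabla\ell/\varepsilon$, whose projection onto $\mathcal W$ minimizes $F$ there. The bottom entry consists of the linearization of $\mathsf L(\cdot,z_0)$ at $w_0$, the point $z_0$, and $c=\mathsf L(w_0,z_0)-2$.

To *update* the stack, take its top entry, choose the known point $w$ minimizing $F$, and test $(w,z)$ at level $c$. If the test returns $w'$, pop the entry. If it returns $z'$, let $\ell'$ be the linearization of $\mathsf L(\cdot,z')$ at $w$, and push
$$\big((1-\theta)\ell+\theta\ell',\ (1-\theta)z+\theta z',\ c+\varepsilon^3/8\big),\qquad\theta=\varepsilon^2/2. \tag{4}$$
A $\mathcal Z$-stack is defined by exchanging the players and negating $\mathsf L$.

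*Schedule.* There are $m$ stacks, numbered $1,\dots,m$. Agent 1 keeps stack 1, which is a $\mathcal W$-stack. Each other agent keeps one stack of each kind.

- A *0-period* is one round.
- For $1\le i\le m$, an *$i$-period* consists of $k$ consecutive $(i-1)$-periods, called its subperiods, followed by an update of stack $i$.
- In every round of the $a$th subperiod, stack $i$ submits the query of its top entry. It pops that entry if the answer $u$ satisfies $F(u)<c-2a\xi$.

Stacks $1,\dots,i$ are idle during an update of stack $i$, so agent 1 is free to run the test. Unused queries are set to zero. The method runs $m$-periods until round $T$ ends. It then outputs a saddle point of $\mathsf L$ over the convex hulls of the known points.

*3.2. Convergence Results.* The main result is the following lower bound.

**Theorem 3.** *For each $N\ge1$ there is $c_N>0$ such that, if $T\ge(3K)^{2N}$ and $\xi\ge0$, then*
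$$\mathcal E_N(T,K,\xi)\ge\frac{c_N}{(\log 2K)^{6N-3}}. \tag{5}$$
*This holds already for bilinear objectives in dimension $O(NK)$, and even if the output may be infeasible.*

The proof is in Appendix A. The next two theorems are proved in Appendix B.

**Theorem 4.** *Under Assumptions 1 and 2, with $k=\lceil T^{1/(2N)}\rceil$ and a suitable $\varepsilon$, the method of Section 3.1 has error at most*
$$26\max\big\{(k/K)^{1/(6N-3)},\ (k\xi)^{1/3}\big\}. \tag{6}$$

**Theorem 5.** *Under Assumptions 1 and 2, with $k=\lceil T^{1/(N+1)}\rceil$, there is a deterministic method that uses $\mathsf L$ and its exact subgradients only on the convex hulls of the known points and has error at most*
$$26\max\big\{(k/K)^{1/(2N)},\ (k\xi)^{1/3}\big\}. \tag{7}$$

**Remark 6.** Fix $N$ and $0<\kappa\le1$, and let $K=\lceil T^\kappa\rceil$ and $\xi\le1/K$. By (5) and (6), $\mathcal E_N$ decays polynomially in $T$ if $\kappa>1/(2N)$, and at best polylogarithmically if $\kappa<1/(2N)$. For example, $T^{1/3}$ exact rounds give a polynomial rate with two agents, but not with one. The gain relies on the agents being accurate in the same rounds, as they are in [1].

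**Remark 7.** The barrier requires both unannounced errors and two players. If accurate rounds are announced, dual averaging can ignore all other rounds and has error $O(K^{-1/2}+\xi)$ for every $T$.

If $\mathcal Z$ is a known singleton $\{z\}$ and $\xi=0$, one can repeatedly run the $\mathcal W$-half of the test at level $\mathsf L(w,z)$ and replace $w$ by the point returned. At most $2/\varepsilon$ tests finish. By Lemma B.1, each uses $O(\varepsilon^{-3})$ accurate rounds while the error is at least $4\varepsilon$. Minimization of a known objective therefore has error $O(K^{-1/4})$ for every $T$.

## 4. Conclusion

For a known objective and a fixed number $N$ of agents, polynomial convergence sets in at exponent $1/(2N)$ in the number of accurate rounds. Only this exponent is shown to be sharp. We have not determined the best rate above it or the best power of the logarithm below it. When $N\ge2$ and the objective is available only at feasible points, our results place the critical exponent between $1/(2N)$ and $1/(N+1)$.

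## Appendices

### A. Proof of Theorem 3

We build nested sets with $2N$ levels, such that each query can obstruct the adversary at only one level. The last level must be obstructed on both players' sides. Obstructing everything would therefore take $2N+1$ queries, and a round contains only $2N$.

Put
$$m=2N-1,\quad M=2K+1,\quad H=\lceil\log_2M\rceil,\quad b=\frac1{1000m},\quad \mu=\frac{b^4}H,\quad\delta=\frac\mu{100}.$$

*One Level.* Number the leaves of a complete binary tree of depth $H$ from left to right. Let $V$ have one complex coordinate for each internal node, and $M$ further complex coordinates with unit vectors $t_1,\dots,t_M$. Regard $V$ as a real Euclidean space, and let $J$ be multiplication by $\mathrm i$.

For $s\le M$, let $a_s$ have entry $\sqrt\mu$ at each node where the path to leaf $s$ turns left, entry $\mathrm i\sqrt\mu$ where it turns right, and zeros elsewhere. Then $\|a_s\|=b^2$. Put $p_s=t_s+a_s$ and $n_s=Jp_s$. Only the last common ancestor of two leaves contributes to the following product:
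$$\langle n_s,p_l\rangle=\mu\operatorname{sign}(l-s).$$
Define compact sets
$$\begin{aligned}
B_s&=p_s-\delta^2t_s-\delta^3n_s+\delta\{v:\|v\|\le1,\ \langle v,t_s\rangle=0,\ \langle v,n_s\rangle\le0\},\\
Q_s&=a_s+bJt_s+(1-b)\operatorname{conv}\{t_l:l>s\}\qquad(Q_M=\emptyset),\\
S_s&=B_s\cup\{p_s\}\cup Q_s,\qquad A_s=B_s\cup\bigcup_{l<s}S_l,\qquad U=\bigcup_{s\le M}\big(S_s\cup\{t_s+n_s\}\big).
\end{aligned}$$
Points of $B_s$ are within $2\delta$ of $p_s$, and points of $U$ have norm at most $3/2$. The definitions give the following table, which covers all of $U$.

| $x$ | $\langle t_s,x\rangle$ | $\langle n_s,x\rangle$ |
|---|---|---|
| $p_s$ | $1$ | $0$ |
| $t_s+n_s$ | $1$ | $\ge1$ |
| in $B_s$ | $1-\delta^2$ | $\le-\delta^3$ |
| in $S_l$ with $l<s$ | $\le1-b$ | $\le-\mu/2$ |
| in $Q_s$ | $0$ | $b$ |
| in $S_l$ with $l>s$, or $t_l+n_l$ with $l\ne s$ | $\le2\delta$ | $\le b/2$ |

Let $\Gamma_s(\eta)$ be the set of vectors
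$$r=\alpha t_s+\lambda n_s+e,\qquad\alpha,\lambda\ge0,\quad\|e\|\le\eta(\alpha+\lambda). \tag{A.1}$$

**Lemma A.1.** *Let $s<M$.*

(a) *If $\langle r,p_s\rangle\ge h_{B_s}(r)$, then $r\in\Gamma_s(3\delta)$.*

(b) *If $\langle r,p_s\rangle>h_{B_s}(r)$, then all maximizers of $\langle r,\cdot\rangle$ over $A_s$ lie in $B_s$, and all maximizers $x$ over $U$ satisfy $\langle t_s,x\rangle=1$. Moreover, $h_{Q_s}(r)-h_{B_s}(r)\le2b(\alpha+\lambda)$, with $\alpha,\lambda$ from (a).*

(c) *If $r\in\Gamma_s(1/100)$, then $\langle r,x\rangle\le h_{B_s\cup Q_s}(r)$ for all $x\in S_l$ with $l>s$.*

*Proof.* (a) Let $e$ be the projection of $r$ onto the cone $\{v:\langle v,t_s\rangle=0,\ \langle v,n_s\rangle\le0\}$. Then $r=\tau t_s+\lambda n_s+e$ with $\lambda\ge0$, and
$$0\le\langle r,p_s\rangle-h_{B_s}(r)\le\delta^2\tau+2\delta^3\lambda-\delta\|e\|.$$
If $\tau\ge0$, then $\|e\|\le\delta(\tau+\lambda)$, and we take $\alpha=\tau$. Otherwise $|\tau|\le2\delta\lambda$ and $\|e\|\le2\delta^2\lambda$, and we take $\alpha=0$.

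For (b) and (c) we may assume $r\ne0$ and normalize $\alpha+\lambda=1$ in (A.1). Then, for $x\in U$,
$$\langle r,x-p_s\rangle\le\alpha(\langle t_s,x\rangle-1)+\lambda\langle n_s,x\rangle+3\eta,\qquad h_{B_s}(r)\ge\langle r,p_s\rangle-\delta. \tag{A.2}$$
The second inequality uses the point $p_s-\delta^2t_s-\delta^3n_s$ of $B_s$.

(b) Here $\eta=3\delta$. For $x\in S_l$ with $l<s$, (A.2) gives $\langle r,x-p_s\rangle\le-\mu/2+9\delta<-\delta$. This proves the first claim and shows that $p_s$ is strictly better than every point of $A_s$. Points in the last two rows of the table have $\langle r,x\rangle\le b+9\delta$, whereas $\langle r,t_s+n_s\rangle\ge1-9\delta$. Hence only $p_s$ and $t_s+n_s$ can be maximizers over $U$. Finally, (A.2) gives $h_{Q_s}(r)-h_{B_s}(r)\le b+10\delta\le2b$.

(c) If $\alpha\ge1/2$, then (A.2) gives
$$\langle r,x-p_s\rangle\le-(1-2\delta)/2+b/2+0.03<-\delta,$$
so $\langle r,x\rangle<h_{B_s}(r)$.

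If $\lambda\ge1/2$, choose $q\in Q_s$ with $\|x-q\|\le2b$ as follows. For $x\in B_l\cup\{p_l\}$, take $q=a_s+bJt_s+(1-b)t_l$. For $x\in Q_l$, use the same convex combination of the $t$'s as in $x$. Then $\langle r,x-q\rangle\le2\delta-b/4+b/50<0$. ∎

*The Nested Sets.* We work in $V^m$, and all words have letters in $\{1,\dots,M\}$. For a word $\pi$ of length $j-1<m$ and a set $S\subseteq U$, write
$$[\pi|S]=\{p_{\pi_1}\}\times\dots\times\{p_{\pi_{j-1}}\}\times S\times U^{m-j}.$$
For a word $\sigma$ of length $j$, $1\le j\le m$, define
$$\begin{aligned}
C(\sigma)&=\operatorname{conv}\bigcup_{i\le j}[\sigma_{<i}|A_{\sigma_i}],&\qquad \bar C(\sigma)&=\operatorname{conv}\big(C(\sigma)\cup[\sigma_{<j}|\{p_{\sigma_j}\}]\big),\\
C^+(\sigma)&=\operatorname{conv}\big(C(\sigma)\cup[\sigma_{<j}|S_{\sigma_j}]\big),&\hat C(\sigma)&=\bar C(\sigma_{<j},M).
\end{aligned}$$
The points of the bracketed products are called *generators*. We have $C(\sigma)\subseteq\bar C(\sigma)\subseteq C^+(\sigma)\subseteq\hat C(\sigma)$. For a word $\tau$ of length $m$,
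$$\sigma<\tau_{\le j}\ \Longrightarrow\ C^+(\sigma)\subseteq C(\tau). \tag{A.3}$$
Indeed, if the words first differ at position $i$, the first $i-1$ products coincide, and all other generators of $C^+(\sigma)$ lie in $[\tau_{<i}|A_{\tau_i}]$.

**Lemma A.2.** *Let $\sigma$ have length $j$, with $\sigma_j<M$. If $\Pi_{\bar C(\sigma)}(y)\notin C(\sigma)$, then $\Pi_{\hat C(\sigma)}(y)\in C^+(\sigma)$.*

*Proof.* Omit the argument $\sigma$, and put $s=\sigma_j$, $\pi=\sigma_{<j}$, $x^+=\Pi_{C^+}(y)$ and $r^+=y-x^+$. It suffices to prove that the $j$th block of $r^+$ satisfies
$$r_j^+\in\Gamma_s(1/100). \tag{A.4}$$
To see why, note that the additional generators of $\hat C$ lie in the sets $[\pi|S_l]$ with $l>s$. By Lemma A.1(c), the $j$th block of such a generator can be replaced by a point of $B_s\cup Q_s$ without decreasing $\langle r^+,\cdot\rangle$. The result lies in $C^+$. Thus $x^+$ maximizes $\langle r^+,\cdot\rangle$ over $\hat C$, and $x^+=\Pi_{\hat C}(y)$.

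Let $C'=\operatorname{conv}(C\cup[\pi|Q_s])$.

*Case 1: $x^+\notin C'$.* A representation of $x^+$ by generators gives positive weight to a point of $[\pi|\{p_s\}]$. That point maximizes $\langle r^+,\cdot\rangle$ over $C^+$. Replacing its $j$th block by any point of $B_s$ keeps it in $C^+$, so $\langle r_j^+,p_s\rangle\ge h_{B_s}(r_j^+)$. Lemma A.1(a) gives (A.4).

*Case 2: $x^+\in C'$.* Then $x^+=\Pi_{C'}(y)$. Put $x=\Pi_C(y)$ and $r=y-x$. Since $\Pi_{\bar C}(y)\neq x$, some $u\in[\pi|\{p_s\}]$ has $\langle r,u\rangle>h_C(r)$. For $i\le j$, replacing the $i$th block of $u$ by a point of $B_{\sigma_i}$ gives a point of $C$. Therefore
$$\langle r_i,p_{\sigma_i}\rangle>h_{B_{\sigma_i}}(r_i)\qquad(i\le j),$$
and Lemma A.1(b) applies in each of these blocks.

Let $\psi=(t_{\sigma_1},\dots,t_{\sigma_j},0,\dots,0)$. By the table, $\langle\psi,\cdot\rangle\le j-\delta^2$ on every generator of $C$. A generator that maximizes $\langle r,\cdot\rangle$ over $C$ is a maximizer in each factor of its product, so it attains equality by Lemma A.1(b). The point $x$ is a convex combination of such generators. Hence
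$$\langle\psi,x\rangle=j-\delta^2=h_C(\psi).$$

Write $r_j$ as in (A.1) with $\eta=3\delta$. Every $v\in[\pi|Q_s]$ has $\langle\psi,v\rangle=j-1$. Replacing its $j$th block by the best point of $B_s$ shows that $\langle r,v\rangle\le\langle r,x\rangle+2b(\alpha+\lambda)$. With $\gamma=3b(\alpha+\lambda)$, it follows that $x$ maximizes $\langle r+\gamma\psi,\cdot\rangle$ over $C'$. That is, $x=\Pi_{C'}(y+\gamma\psi)$. Nonexpansiveness gives
$$\|r^+-r\|=\|x^+-x\|\le\gamma\sqrt m\le0.003(\alpha+\lambda).$$
Since $0.003+3\delta<1/100$, (A.4) follows. ∎

Fix a word $s\in\{1,\dots,2K\}^m$. For $j\le m$, say that $y$ *hits level $j$* if $\Pi_{\hat C(s_{\le j})}(y)\notin C^+(s_{\le j})$. Say that $y$ *hits level $m+1$* if $\Pi_{\bar C(s)}(y)\notin C(s)$.

**Lemma A.3.** *Every $y$ hits at most one level.*

*Proof.* Suppose that $y$ hits level $j'$, and let $j<j'$. Put $Y=\hat C(s_{\le j'})$ if $j'\le m$, and $Y=\bar C(s)$ otherwise. Then
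$$C(s_{\le j})\subseteq Y\subseteq\bar C(s_{\le j}),\qquad\Pi_Y(y)\notin C(s_{\le j}).$$
If $\Pi_{\bar C(s_{\le j})}(y)$ belonged to $C(s_{\le j})$, it would equal $\Pi_Y(y)$, a contradiction. Lemma A.2 now shows that $y$ does not hit level $j$. ∎

*Proof of Theorem 3.* Put $\nu=\delta^3/4$ and
$$\mathsf L(w,z)=\sum_{i=1}^m\nu^{i-1}\langle Jw_i,z_i\rangle .$$
Let $w_0=z_0$ be a fixed point of $B_1\times U^{m-1}$. It belongs to all the sets above.

*The Values.* For a word $\tau$ of length $m$, let $P=(p_{\tau_1},\dots,p_{\tau_m})\in\bar C(\tau)$. If $w\in[\tau_{<i}|A_{\tau_i}]$, the table gives
$$\mathsf L(w,P)=-\sum_l\nu^{l-1}\langle n_{\tau_l},w_l\rangle\ge\nu^{i-1}\delta^3-2\nu^i\ge2\nu^m .$$
Since $\mathsf L$ is antisymmetric, the value is zero when $\mathcal W=\mathcal Z=C(\tau)$. If exactly one of the two sets is replaced by $\bar C(\tau)$, then
$$|\mathsf L^*|\ge2\nu^m. \tag{A.5}$$

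*A Reference Routine.* Keep a counter in $\{1,\dots,2K\}^{m+1}$, initially all ones, and let $s$ be its first $m$ digits. A round contains $2N$ query vectors, $N$ for each player's side. They are answered as follows.

- If some level $j\le m$ is hit by none of them, take the least such $j$ and return the projections onto $C^+(s_{\le j})$. The round has *type $j$*.
- Otherwise return the projections onto $C(s)$. The round has *type $m+1$*. By Lemma A.3, at most $2N-m=1$ of the vectors hits level $m+1$.

After a round of type $j$, *advance* digit $j$: increase it by one and reset all later digits to one. If it would exceed $2K$, it *overflows*, and digit $j-1$ is advanced. The routine stops when digit 1 overflows. The counter increases in every round, so this takes at most $(2K)^{2N}\le T-K$ rounds.

Run an arbitrary method against this routine. Call a word $\pi$ of length $j-1\le m$ *completed* if digit $j$ overflows while the counter begins with $\pi$. In that case digit $j$ was advanced $2K$ times under the prefix $\pi$. Each advance came either from a round of type $j$ or from the completion of a one-letter extension of $\pi$, a different one each time.

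Call a completed word *rich* if at least $K$ of these advances came from rounds of type $j$. The empty word is completed. A completed word is rich, or else at least half of its $2K$ extensions are completed. Completed words of length $m$ are always rich. Thus, in every run, a uniformly random word in $\{1,\dots,2K\}^m$ has a rich prefix with probability at least $2^{-m}$.

Choose one of its $m+1$ prefixes $\pi$ uniformly, and choose one of the two sides uniformly. Let $G$ be the event that $\pi$ is rich and, if $\pi$ has length $m$, that in at least $K$ of its $2K$ rounds no vector of the chosen side hits level $m+1$. Each of those rounds has such a hit on at most one side, so
$$\Pr(G)\ge q:=\frac{2^{-m}}{2(m+1)}.$$
By averaging, we can fix $\pi$ and the side so that $\Pr(G)\ge q$ over the randomness of the method alone.

*Two Instances.* Extend $\pi$ to a word $\tau$ of length $m$ by appending letters $M$. Instance $I_0$ has $\mathcal W=\mathcal Z=C(\tau)$. Instance $I_1$ has $\bar C(\tau)$ on the chosen side and $C(\tau)$ on the other.

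The routine for $I_0$ copies the reference routine until that routine stops or would return a point outside $C(\tau)$. From then on it projects exactly. Its last $K$ rounds are exact, so it satisfies Assumption 2.

The routine for $I_1$ copies the routine for $I_0$, with one exception. If fewer than $K$ of the first $T-K$ rounds were exact for $I_1$, it answers the last $K$ rounds exactly. It also satisfies Assumption 2.

*The Runs Coincide on $G$.* Let $\pi$ have length $j-1$. We first check that all reference answers up to the completion of $\pi$ lie in $C(\tau)$. Consider such a round, and let $i$ be its type.

- If $i<j$, the first $i$ digits increase and $\pi$ is still to be completed, so $s_{\le i}<\tau_{\le i}$.
- If $j\le i\le m$, then $s_{<j}\le\pi$ and $s_j<M$, so again $s_{\le i}<\tau_{\le i}$.
- If $i=m+1$, then $s\le\tau$.

In each case (A.3), or the equality $s=\tau$, places the answers in $C(\tau)$. Both routines therefore reproduce these rounds.

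The $K$ rounds provided by $G$ are exact for $I_1$. If $j\le m$, no vector hits level $j$ in them, and
$$C^+(s_{\le j})\subseteq C(\tau)\subseteq\bar C(\tau)\subseteq\hat C(s_{\le j}),$$
so the projections onto all four sets agree. If $j=m+1$, then $s=\tau$, and the projections onto $\bar C(\tau)$ and $C(\tau)$ agree on the chosen side.

Hence, on $G$, the exception is not invoked, and the method has the same output on both instances. By (A.5), its two errors sum to at least $2\nu^m$.

Finally, scale all sets by $1/(2\sqrt m)$, rescaling queries and answers accordingly. Assumption 1 then holds, and all values are divided by $4m$. One of the two instances has expected error at least $q\nu^m/(4m)$. Since $\nu$ is a constant depending on $N$ times $H^{-3}$, this proves (5). The dimension of $V^m$ is $O(NK)$. ∎

### B. Proofs of Theorems 4 and 5

Suppose that some pair $(w,z)$ in the final convex hulls of the known points has gap less than $4\varepsilon$. Both $\mathsf L^*$ and the value of the output lie between $\min_{\mathcal W}\mathsf L(\cdot,z)$ and $\max_{\mathcal Z}\mathsf L(w,\cdot)$, so the error is less than $4\varepsilon$. It is therefore enough to show that there are fewer than $K$ accurate rounds if
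$$\operatorname{gap}(w,z)\ge4\varepsilon\quad\text{for all pairs in these hulls.} \tag{B.1}$$
We assume (B.1) and $k\xi\le\varepsilon^3/256$.

**Lemma B.1.** *A test of a pair with gap at least $4\varepsilon$ contains at most $32/\varepsilon^3$ accurate rounds.*

*Proof.* One of the sets in (3) contains a feasible point $u^*$. Let $u$ be the known point nearest to that set, let $y$ be its projection onto the set, and put $d=\|y-u\|$. While the test runs, $\varepsilon<d\le2$.

We have $\langle y-u,u^*-u\rangle\ge d^2$. Hence the feasible point $u+(d^2/4)(u^*-u)$ is within $\sqrt{d^2-d^4/4}\le d-d^3/8$ of $y$. An accurate round therefore reduces $d$ by at least $\varepsilon^3/8-\xi\ge\varepsilon^3/16$, and no round increases it. ∎

We treat $\mathcal W$-stacks, the other kind being symmetric. Call an entry *valid* if $\min_{\mathcal W}F\ge c$. The bottom entry is valid. A valid entry is never popped, because all answers are feasible and a point $w'$ returned by a test satisfies $F(w')\le c-\varepsilon/2$.

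A push requires $c\le\mathsf L(w_0,z_0)+4$, so a stack has at most $D=\lceil50/\varepsilon^3\rceil$ entries. Call an $i$-period *productive* if one of its subperiods contains an accurate round and no pop of stack $i$.

**Lemma B.2.** *A productive period that is not cut off by the end of the run finishes by pushing a valid entry.*

*Proof.* Let the subperiod in question be the $a$th, and let $u$ be the accurate answer. Since $F$ is 2-Lipschitz on $\mathbb B$,
$$\min_{\mathcal W}F\ge F(u)-2\xi\ge c-2(a+1)\xi\ge c-\varepsilon^3/64.$$
Thus neither a later subperiod nor the test can pop the top entry.

Let $w^\circ$ minimize $F$ over $\mathcal W$. The point $w$ used in the update satisfies $F(w)\le F(w^\circ)+2\xi$. Strong convexity gives $\|w-w^\circ\|\le\sqrt{4\xi/\varepsilon}\le\varepsilon/8$. At a point of $\mathcal W$ at distance $d$ from $w^\circ$, the function of the new entry (4) is at least
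$$(1-\theta)\Big(c-\frac{\varepsilon^3}{64}+\frac{\varepsilon d^2}2\Big)+\theta\Big(c+\frac{7\varepsilon}8-d\Big)\ge c-\frac{\varepsilon^3}{64}+\frac{7\varepsilon^3}{16}-\frac{\theta^2}\varepsilon\ge c+\frac{\varepsilon^3}8 .$$
The new entry is therefore valid. ∎

*Proof of Theorem 4.* Valid entries stay forever, so each stack has at most $D$ productive periods, including a possible unfinished one. In an unproductive $i$-period, every subperiod with an accurate round contains a pop of stack $i$. That stack is not pushed until the period ends, so there are at most $D$ such subperiods.

Let $P_i$ count the $i$-periods that contain an accurate round. Since $T\le k^{m+1}$,
$$P_m\le k,\qquad P_{i-1}\le DP_i+Dk,\qquad\text{and so}\quad P_i\le k(2D)^{m-i}. \tag{B.2}$$
Every round is a 0-period or belongs to the test that closes some period. By Lemma B.1, the number of accurate rounds is at most
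$$P_0+D\sum_{i=1}^mP_i\le2k(2D)^m\le2k(102/\varepsilon^3)^m .$$
This is less than $K$ for $\varepsilon^3=256\max\{(k/K)^{1/m},k\xi\}$. Hence (B.1) fails, and the error is at most $4\varepsilon$, which gives (6). If this choice of $\varepsilon$ exceeds 1, then (6) holds because every feasible pair has error at most 4. ∎

*Proof of Theorem 5.* Use the same schedule and output, with $k=\lceil T^{1/(N+1)}\rceil$ and one stack per agent. Each stack now runs dual averaging on $\mathcal X$, and there are no tests. Put $D=\lceil\varepsilon^{-2}\rceil$. The entry at height $j\in\{0,\dots,D\}$ has
$$F_j(x)=\frac1D\sum_{s\le j}\langle g_s,x-x_s\rangle+\frac\varepsilon2\|x\|^2,\qquad c_j=-\frac{2j\varepsilon}D,$$
where $g_s$ consists of the subgradient and the negated supergradient of $\mathsf L$ at $x_s$. Its query is $-\sum_{s\le j}g_s/(D\varepsilon)$.

In the $a$th subperiod, the entry is popped if the answer $u$ has $F_j(u)<c_j-3a\xi$. An update at height $j<D$ pushes a new entry, with $x_{j+1}$ the pair of known points minimizing $F_j$. An update at height $D$ does nothing. Call an entry valid if $\min_{\mathcal X}F_j\ge c_j$. Again the bottom entry is valid, and valid entries are never popped.

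Each $F_j$ is 3-Lipschitz on $\mathbb B\times\mathbb B$. As in Lemma B.2, in a productive period the top entry survives until the update and satisfies $\min_{\mathcal X}F_j\ge c_j-6k\xi$. If $j=D$, this gives
$$\max_{x\in\mathcal X}\frac1D\sum_s\langle g_s,x_s-x\rangle\le3\varepsilon+6k\xi<4\varepsilon .$$
By convexity and concavity, the average of the $x_s$ would then violate (B.1). Hence $j<D$.

The point $x_{j+1}$ is within $\sqrt{6\xi/\varepsilon}$ of the minimizer of $F_j$ over $\mathcal X$, and $\|g_{j+1}\|\le\sqrt2$. Strong convexity gives
$$\min_{\mathcal X}F_{j+1}\ge c_j-6k\xi-\frac{\sqrt{12\xi/\varepsilon}}D-\frac1{D^2\varepsilon}\ge c_j-\frac{\varepsilon}{4D}-\frac\varepsilon{4D}-\frac\varepsilon D\ge c_{j+1}.$$
The new entry is valid. Productive periods of a stack thus occur at strictly increasing heights below $D$, so there are at most $D$ of them.

The recursion (B.2), with $N$ in place of $m$, bounds the number of accurate rounds by $k(4/\varepsilon^2)^N$. This is less than $K$ for
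$$\varepsilon=\max\{3(k/K)^{1/(2N)},\ (256k\xi)^{1/3}\}.$$
The error is then at most $4\varepsilon$, which gives (7). The case $\varepsilon>1$ is again trivial. ∎
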